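\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\Mfam}{\mathcal{M}}
\newcommand{\pMP}{p_{\mathrm{MP}}}
\newcommand{\lt}{\widetilde{\lambda}}
\newcommand{\avg}[1]{\big\langle #1\big\rangle_{m}}
\newcommand{\tr}{\operatorname{tr}}

\title{An Exchange Proof of the Optimal Cutoff in $\epsilon$-PCA\\
and a Short Proof of the Decomposition\\ of Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
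Kim showed that the Kullback--Leibler generalization error of an
e-flat model splits into model error, data bias, and variance. From
this he deduced that the optimal interior eigenvalue cutoff of
$\epsilon$-PCA on isotropic Gaussian data is the noise floor
$\epsilon$. We prove the cutoff theorem by a single comparison:
raising the rank exchanges one copy of $\epsilon$ for one empirical
eigenvalue, and this pays exactly when the eigenvalue lies in a fixed
interval with left end $\epsilon$. The comparison holds for every
dataset. It needs no decomposition, no auxiliary model, and no
differentiation of spectral integrals. A running mean of the same
costs gives the three-regime phase diagram and a variational formula
for the collapse threshold. We also prove the decomposition itself in
a few lines, without the generalized Pythagorean theorem.
\end{abstract}

\medskip
\noindent\textbf{Keywords:}
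Generalization error; Kullback--Leibler divergence; exponential
families; principal component analysis; exchange argument;
Marchenko--Pastur distribution.

\section{Introduction}
\label{sec:intro}

A generative model with more free parameters can approach the true
distribution more closely, but it also absorbs more sampling noise.
The generalization error (GE), the mean Kullback--Leibler divergence
from the truth to the trained model, measures the net effect
\cite{Kim2023}.

Kim \cite{Kim2026} solved this tradeoff for $\epsilon$-PCA, the
Gaussian model that keeps the leading eigenvalues of the empirical
covariance and sets the others to $\epsilon$. His main result
\cite[Thm.~3]{Kim2026} states that, for isotropic data in high
dimension, the only interior local minimum of the GE lies at the cutoff
\begin{equation}
  \lambda_{\mathrm{cut}}^{*}=\epsilon .
  \label{eq:intro}
\end{equation}
The proof starts from a three-component decomposition of the GE for
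e-flat models \cite[Thm.~2]{Kim2026}. Since $\epsilon$-PCA is not
e-flat, it is replaced by an auxiliary model that is. The three
components are evaluated in the Marchenko--Pastur (MP) limit, and
their sum is differentiated twice in the rank. Kim also sketches a
shortcut \cite[\S4.3]{Kim2026}, which is the simplest earlier argument
that we know. It omits the decomposition, but it still differentiates
MP integrals through an implicitly defined endpoint and relies on a
cancellation of the MP density. Two questions arise:
\begin{enumerate}
\item[(Q1)] Can (\ref{eq:intro}) be seen before taking any average or
limit, without a spectral density?
\item[(Q2)] How much information geometry does the decomposition
itself require?
\end{enumerate}

We answer both with elementary tools, each of which has a history.
Comparing the cost of keeping one component with the cost of
discarding it is the usual way to find a hard threshold, as in
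\cite{GavishDonoho2014}. The rule
$\lambda\mapsto\max(\lambda,\epsilon)$ is known as the
maximum-likelihood estimate under a prescribed noise floor
\cite{SteinerGerlach2000}, which is a statement about training error.
The cost function $f$ below, the two roots of
$f(\lambda)=f(\epsilon)$, and the order in which the cutoff meets them
are all in \cite{Kim2026}. Our exchange identity is the
finite-difference form of the derivative computed there; the
simplification is that it can be read off the definition of the model.
As for the decomposition, the splitting of the divergence about the
normalized geometric mean is due to Heskes \cite{Heskes1998}. Versions
for exponential families and Bregman divergences appear in
\cite{HansenHeskes2000,Pfau2025}, and the relation to approximation
error is studied in \cite{BrownAli2024}. Our proof is a compressed
form of the Bregman calculation. The contributions are as follows.

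\paragraph{(i) The optimal cutoff by exchange.}
Theorem~\ref{thm:cutoff} contains Kim's theorem and an exact version
for each finite dataset. Its proof uses two facts: the eigenvalues are
sorted, and the cost of a variance grows as it moves away from $1$ on
either side.

\paragraph{(ii) The phase diagram from a running mean.}
The optimal rank collapses to zero when the cost of the floor is at
most the smallest running mean of the eigenvalue costs
(Proposition~\ref{prop:phase}). This replaces the envelope-theorem
argument of \cite[Prop.~2]{Kim2026}.

\paragraph{(iii) The decomposition by a choice of origin.}
In coordinates centered at the m-projection, the cumulant function
\emph{is} the excess error, and the decomposition becomes a
telescoping sum (Theorem~\ref{thm:decomp}).

\medskip
Section~\ref{sec:prelim} gives the definitions and
Section~\ref{sec:decomp} proves (iii). Section~\ref{sec:epca}, which
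does not depend on Section~\ref{sec:decomp}, proves (i) and (ii).
Section~\ref{sec:it} restates the proofs in terms of code lengths, and
Section~\ref{sec:discussion} extends the exchange to other losses and
to anisotropic data. No result of \cite{Kim2026} is assumed.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and generalization error}

The true distribution is $P$, and $Q^{m}$ is the model trained on the
dataset $m$. We write $\langle\cdot\rangle_{m}$ for the average over
datasets and $\E_{R}$ for expectation under a distribution $R$. With
$\KL(P\|Q)=\E_{P}\log(P/Q)$,
\[
  \GE:=\avg{\KL(P\|Q^{m})}.
\]

\subsection{Exponential families}

An e-flat manifold is cut out of an exponential family by linear
constraints on the natural parameter. It is therefore an exponential
family itself,
\[
  \Mfam=\big\{\,Q_{\theta}=\exp[\theta\cdot F-\psi(\theta)]
  \;:\;\theta\in\Theta\,\big\},
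\]
where $\Theta\subseteq\R^{n}$ is open and convex and densities refer
to a fixed base measure. We use one standard fact, obtained by
differentiating the normalization: $\psi$ is differentiable on
$\Theta$, with $\nabla\psi(\theta)=\E_{Q_{\theta}}F$
\cite[Ch.~2]{Amari2016}.

Let $Q^{m}=Q_{\theta^{m}}$. As in \cite{Kim2026}, the following two
distributions are assumed to exist. The \emph{m-projection} $Q^{0}$
minimizes $\KL(P\|\cdot)$ over $\Mfam$. The \emph{e-mixture} is
$\bar Q\propto\exp\langle\log Q^{m}\rangle_{m}$. Once affinely
dependent components of $F$ are removed, finiteness of
$\langle\log Q^{m}\rangle_{m}$ means that $\theta^{m}$ and
$\psi(\theta^{m})$ have finite means. Thus $\bar Q=Q_{\bar\theta}$,
where $\bar\theta:=\langle\theta^{m}\rangle_{m}$ lies in $\Theta$ by
convexity.

\section{Three-component decomposition}
\label{sec:decomp}

\begin{theorem}[{Decomposition; \cite[Thm.~2]{Kim2026}}]
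\label{thm:decomp}
If every trained model lies in the e-flat manifold $\Mfam$, then the
GE is the sum of three non-negative terms:
\begin{equation}
  \GE=\underbrace{\KL(P\|Q^{0})}_{\text{model error}}
  +\underbrace{\KL(Q^{0}\|\bar Q)}_{\text{data bias}}
  +\underbrace{\avg{\KL(\bar Q\|Q^{m})}}_{\text{variance}} .
  \label{eq:decomp}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\KL(P\|Q^{0})<\infty$, since otherwise both sides are
infinite. Take $Q^{0}$ as base measure and as origin $\theta=0$, and
subtract a constant from $F$ so that
$\E_{Q^{0}}F=\nabla\psi(0)=0$. Then\footnote{The mean $\E_{P}F$
exists. Applying $x\le e^{x}$ to $x=t|F|-\log(P/Q^{0})$ gives
$t\,\E_{P}|F|\le\KL(P\|Q^{0})+\E_{Q^{0}}e^{t|F|}$, which is finite for
small $t>0$ because $\Theta$ is open.}
\[
  \KL(P\|Q_{\theta})=\KL(P\|Q^{0})+\psi(\theta)-\theta\cdot\E_{P}F .
\]
This is smallest at $\theta=0$, so $\E_{P}F=0$ as well. Hence
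\begin{align*}
  \GE&=\KL(P\|Q^{0})+\avg{\psi(\theta^{m})},\\
  \KL(Q^{0}\|\bar Q)&=\psi(\bar\theta),\\
  \avg{\KL(\bar Q\|Q^{m})}&=\avg{\psi(\theta^{m})}-\psi(\bar\theta),
\end{align*}
where in the last line the linear term
$(\bar\theta-\theta^{m})\cdot\E_{\bar Q}F$ has averaged to zero. The
last two lines add up to $\langle\psi(\theta^{m})\rangle_{m}$, which
gives (\ref{eq:decomp}). The terms are non-negative because
divergences are.
\end{proof}

\section{The optimal rank of $\epsilon$-PCA}
\label{sec:epca}

\subsection{Setup}

Let $P=\mathcal N(0,I_{N})$ and $0<\epsilon<1$. A dataset of $D>N+1$
independent samples, the rows of $X_{m}$, has empirical covariance
$\Sigma^{m}=D^{-1}X_{m}^{\top}X_{m}$. Its eigenvalues
$\lambda_{1}\ge\dots\ge\lambda_{N}$ are almost surely positive. The
rank-$K$ model $Q^{m}_{K}$ is the centered Gaussian whose covariance
$C$ has the eigenvectors of $\Sigma^{m}$ and the eigenvalues
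\[
  (\lambda_{1},\dots,\lambda_{K},\epsilon,\dots,\epsilon).
\]
(In \cite{Kim2026}, $N$ and $K$ are written $N_{V}$ and $N_{K}$.)
Since $2\KL(P\|\mathcal N(0,C))=\tr C^{-1}+\log\det C-N$,
\begin{equation}
  2\KL(P\|Q^{m}_{K})=\sum_{i\le K}f(\lambda_{i})+(N-K)f(\epsilon)-N,
  \qquad f(x):=\frac1x+\log x .
  \label{eq:KL}
\end{equation}
The cost $f$ falls strictly from $\infty$ to $1$ on $(0,1]$ and rises
strictly to $\infty$ on $[1,\infty)$. So exactly one $\lt>1$ satisfies
$f(\lt)=f(\epsilon)$, and
\begin{equation}
  f(\lambda)<f(\epsilon)\ \text{ if }\lambda\in(\epsilon,\lt),
  \qquad
  f(\lambda)>f(\epsilon)\ \text{ if }\lambda\notin[\epsilon,\lt].
  \label{eq:sign}
\end{equation}

\subsection{The Marchenko--Pastur limit}

Let $N,D\to\infty$ with $N/D\to\alpha\in(0,1)$. By the MP theorem
\cite{MarchenkoPastur1967,BaiSilverstein2010}, the empirical
distribution of the $\lambda_{i}$ converges weakly, in probability, to
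the law with density
\[
  \pMP(\lambda)=
  \frac{\sqrt{(\lambda_{+}-\lambda)(\lambda-\lambda_{-})}}
       {2\pi\alpha\lambda}
  \quad\text{on }[\lambda_{-},\lambda_{+}],
  \qquad\lambda_{\pm}=(1\pm\sqrt\alpha)^{2}.
\]
Let $r_{c}$ be the mass of this law above $c$. The \emph{cutoff} at
rank ratio $r\in[0,1]$ is the point
$q(r)\in[\lambda_{-},\lambda_{+}]$ with mass $r$ above it. The
function $q$ is continuous and strictly decreasing; it is the limit of
the sorted list of eigenvalues. The counterpart of (\ref{eq:KL}) is
\begin{equation}
  G(r):=\int_{0}^{r}f(q(s))\,ds+(1-r)f(\epsilon)-1 .
  \label{eq:G}
\end{equation}
This is the limiting error $2\,\GE/N$ that is minimized in
\cite{Kim2026}. There the limit and the average over datasets are
interchanged without comment. Because $f$ is unbounded, we justify this
step, which every proof of the theorem needs.

\begin{lemma}[Passage to the limit]
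\label{lem:limit}
With $\GE(K):=\langle\KL(P\|Q^{m}_{K})\rangle_{m}$, we have
$\max_{K}|2\,\GE(K)/N-G(K/N)|\to0$.
\end{lemma}

\begin{proof}
Let $s$ be uniform on $(0,1)$ and independent of the data, and put
$Y_{N}=\lambda_{\lceil Ns\rceil}$ and $Y=q(s)$. By (\ref{eq:KL}) and
(\ref{eq:G}), the maximum is at most $\E|f(Y_{N})-f(Y)|$. The MP
theorem gives $Y_{N}\to Y$ in probability. The Wishart means
$\langle\Sigma^{m}\rangle_{m}=I$ and
$\langle(\Sigma^{m})^{-1}\rangle_{m}=\frac{D}{D-N-1}I$
\cite[Ch.~7]{Anderson2003} give
\[
  \E\big[Y_{N}+Y_{N}^{-1}\big]=1+\frac{D}{D-N-1}
  \;\longrightarrow\;1+\frac1{1-\alpha}=\E\big[Y+Y^{-1}\big].
\]
(Here $\E Y=1$ comes from the area of a half-disc, and the
substitution $\lambda\mapsto(1-\alpha)^{2}/\lambda$ turns $\E Y^{-1}$
into $(1-\alpha)^{-1}\int\pMP$.) Non-negative variables that converge
in probability, and whose means converge to the finite mean of the
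limit, are uniformly integrable \cite[Ch.~4]{Kallenberg2002}. As
$0<f(x)\le x+x^{-1}$, the $f(Y_{N})$ are uniformly integrable too, and
so $\E|f(Y_{N})-f(Y)|\to0$.
\end{proof}

\subsection{The exchange and the optimal cutoff}

Part (b) below is \cite[Thm.~3]{Kim2026}, and part (a) is its
finite-sample form.

\begin{theorem}[Optimal cutoff]
\label{thm:cutoff}
\leavevmode
\begin{enumerate}
\item[(a)] For every dataset, raising the rank from $K-1$ to $K$
strictly lowers the divergence from $P$ if
$\lambda_{K}\in(\epsilon,\lt)$, and strictly raises it if
$\lambda_{K}\notin[\epsilon,\lt]$.
\item[(b)] For $\lambda_{-}<\epsilon<1$, the limiting error $G$ has
exactly one local minimum in $(0,1)$. It is strict, and its cutoff and
rank ratio are
\[
  \boxed{\;\lambda_{\mathrm{cut}}^{*}=\epsilon\;}
  \qquad\text{and}\qquad
  r_{\epsilon}=\int_{\epsilon}^{\lambda_{+}}\pMP(\lambda)\,d\lambda .
\]
The eigenvalues kept are thus those above $\epsilon$. If the other
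root $\lt$ lies inside the MP support, it is the cutoff of a strict
local maximum.
\end{enumerate}
\end{theorem}

\begin{proof}
Raising the rank to $K$ exchanges one term $f(\epsilon)$ of
(\ref{eq:KL}) for $f(\lambda_{K})$, so (a) is (\ref{eq:sign}). The
same exchange in (\ref{eq:G}) reads
\begin{equation}
  G(b)-G(a)=\int_{a}^{b}\big[f(q(s))-f(\epsilon)\big]\,ds .
  \label{eq:exchange}
\end{equation}
Since $q$ decreases strictly, (\ref{eq:sign}) shows that $G$ strictly
\begin{equation}
  \text{rises on }[0,r_{\lt}],\qquad
  \text{falls on }[r_{\lt},r_{\epsilon}],\qquad
  \text{rises on }[r_{\epsilon},1].
  \label{eq:shape}
\end{equation}
Here $r_{\lt}<r_{\epsilon}<1$ because
$\lambda_{-}<\epsilon<1<\min(\lt,\lambda_{+})$, and $r_{\lt}>0$
exactly when $\lt<\lambda_{+}$. This proves (b).
\end{proof}

\begin{remark}[Why the cutoff is $\epsilon$]
Near the cutoff, both $\lambda_{K}$ and $\epsilon$ underestimate the
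true variance $1$, and the larger of two underestimates is the better
one. The density of the spectrum plays no part in this comparison,
which is why the cutoff does not depend on $\alpha$.
\end{remark}

\subsection{The three regimes of the global optimum}

Consider the mean cost of the retained eigenvalues,
\[
  A(r):=\frac1r\int_{0}^{r}f(q(s))\,ds,\qquad A(0):=f(\lambda_{+}).
\]
It is continuous on $[0,1]$, exceeds $1$, and does not involve
$\epsilon$. Hence a unique $\epsilon_{*}=\epsilon_{*}(\alpha)\in(0,1)$
satisfies
\begin{equation}
  f(\epsilon_{*})=\min_{0\le r\le1}A(r).
  \label{eq:epsstar}
\end{equation}

\begin{proposition}[{Three regimes; \cite[Prop.~2]{Kim2026}}]
\label{prop:phase}
We have $\lambda_{-}<\epsilon_{*}<1$, and $G$ is minimized over
$[0,1]$ at
\begin{enumerate}
\item[(R1)] $r=1$ if $\epsilon\le\lambda_{-}$ (retain-all);
\item[(R2)] $r=r_{\epsilon}$ if $\lambda_{-}<\epsilon<\epsilon_{*}$
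(interior);
\item[(R3)] $r=0$ if $\epsilon_{*}\le\epsilon<1$ (collapse).
\end{enumerate}
Moreover, $\epsilon_{*}$ is the only $\epsilon\in(\lambda_{-},1)$ with
$G(r_{\epsilon})=G(0)$. Apart from this tie, the minimizer is unique.
\end{proposition}

\begin{proof}
We have $f(e^{-t})-f(e^{t})=2(\sinh t-t)>0$ for $t>0$, and
$1<\lambda_{+}<1/\lambda_{-}$ because
$\lambda_{+}\lambda_{-}=(1-\alpha)^{2}$. Therefore
$f(\lambda_{+})<f(1/\lambda_{-})<f(\lambda_{-})$, and so
$f(q(s))<f(\lambda_{-})$ for all $s<1$. By (\ref{eq:exchange}) this
gives (R1), and by (\ref{eq:epsstar}) it gives
$\epsilon_{*}>\lambda_{-}$.

Now let $\epsilon>\lambda_{-}$. By (\ref{eq:shape}), the only possible
minimizers are $0$ and $r_{\epsilon}$. The choice between them is made
by
\[
  G(r)-G(0)=r\,\big[A(r)-f(\epsilon)\big].
\]
The minimum of $A$ is attained at some $r>0$, since $f\circ q$
decreases strictly near $0$. So if $\epsilon<\epsilon_{*}$, some $r>0$
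beats $0$. If $\epsilon=\epsilon_{*}$, some $r>0$ ties with $0$ and
none beats it. If $\epsilon>\epsilon_{*}$, every $r>0$ is worse than
$0$. Thus $G(r_{\epsilon})-G(0)$ has the sign of
$\epsilon-\epsilon_{*}$.
\end{proof}

\begin{remark}[Floors above $1$]
The bound $\epsilon<1$ in (R3) is implicit in \cite{Kim2026}, and some
upper bound is needed. Since $G$ depends on $\epsilon$ only through
$f(\epsilon)$, a floor above $1$ behaves like the floor below $1$ of
equal cost. Collapse therefore occurs exactly when
$f(\epsilon)\le f(\epsilon_{*})$, and for large $\epsilon$ it is again
optimal to retain everything.
\end{remark}

\subsection{Numerical illustration}

Take $\epsilon=1/2$, so that $\lt\approx2.46$, and a dataset with
eigenvalues $3,\ 1.5,\ 1,\ 0.75,\ 0.25$. The five successive exchanges
change $2\KL$ by approximately
\[
  +0.125,\quad-0.235,\quad-0.307,\quad-0.261,\quad+1.307 .
\]
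The pattern (\ref{eq:shape}) is already present at $N=5$, and the best
model keeps the four eigenvalues above $\epsilon$.

\section{Information-theoretic interpretation}
\label{sec:it}

A code designed for $Q$ and used on samples from $P$ wastes
$\KL(P\|Q)$ nats per sample. In the coordinates of
Theorem~\ref{thm:decomp}, $\psi(\theta)$ is the waste of $Q_{\theta}$
beyond that of $Q^{0}$. The data bias is its value at the mean
parameter, and the variance is its Jensen gap. In $\epsilon$-PCA, a
direction coded with variance $x$ wastes $(f(x)-1)/2$ nats.
Theorem~\ref{thm:cutoff} compares the floor with the \emph{last}
retained direction, and Proposition~\ref{prop:phase} compares it with
the \emph{average} retained direction.

\section{Discussion}
\label{sec:discussion}

The cutoff theorem and the decomposition are logically independent,
and each has a proof of a few lines. Because the exchange argument
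uses so little, it also reaches beyond the setting of
Section~\ref{sec:epca}.

\paragraph{Other losses.}
The proof of Theorem~\ref{thm:cutoff} uses the cost only through
(\ref{eq:sign}). Convexity is not needed. (It is asserted in
\cite{Kim2026}, but $f''(x)=(2-x)/x^{3}$ changes sign.) The squared
Frobenius error $\|C-I\|_{F}^{2}$ has cost $(x-1)^{2}$, which
satisfies (\ref{eq:sign}) with $\lt=2-\epsilon$. So part (a), and part
(b) for the corresponding integral (\ref{eq:G}), hold unchanged.
Contrary to the remark following \cite[Thm.~3]{Kim2026}, the cutoff
$\epsilon$ is not special to the Kullback--Leibler loss.

\paragraph{Spiked and anisotropic data.}
Let $P=\mathcal N(0,\Sigma_{0})$ with $\Sigma_{0}\succeq\sigma I$ and
$0<\epsilon<\sigma$, and let $u_{i}$ be the unit eigenvectors of
$\Sigma^{m}$. Up to a constant, assigning variance $x$ to $u_{i}$
contributes $s_{i}/x+\log x$ to $2\KL$, where
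$s_{i}=u_{i}^{\top}\Sigma_{0}u_{i}\ge\sigma$. This cost decreases
strictly on $(0,\sigma]$. Retaining an eigenvalue
$\lambda_{K}\le\sigma$ therefore helps if $\lambda_{K}>\epsilon$ and
hurts if $\lambda_{K}<\epsilon$. Hence, for every dataset, $\epsilon$
is optimal among all cutoffs up to $\sigma$. With $\sigma=1$ this
covers the spiked model left open in \cite[\S6]{Kim2026}: positive
spikes of any strength leave this local optimum in place. The
comparison with cutoffs above $\sigma$ depends on the values of the
$s_{i}$, and we do not determine the global phase diagram in that
setting.

\end{document}
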